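\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ul}{\underline u}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title[Non-existence of optimal targeted lockdowns]
{The planning problem for targeted lockdowns: non-existence of optimal policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

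\begin{abstract}
We study the discounted SIR lockdown problem for a population whose groups can
be locked down separately. We consider a disease that is fast relative to the
planning horizon and costly enough to be worth suppressing. We compute the value
function to leading order, with an error estimate. We then prove that, for any
number of groups and generic costs, no optimal policy exists if the cheapest
constant lockdown that stops the epidemic closes at least two groups partially.
Every optimal relaxed policy alternates infinitely fast between two shifts during
some interval of time. Hence any numerical method whose policies approach the
optimal cost must produce policies of unbounded total variation.
\end{abstract}

\maketitle

\noindent AMS 2020: 49J15, 49K15, 49L20, 92D30.

\tableofcontents

\section{Introduction}

Much of the economic analysis of COVID-19 rests on one optimization problem. A
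planner steers an SIR epidemic by closing part of the economy, and weighs lost
output against lost lives. In Alvarez, Argente and Lippi \cite{AAL} one lockdown
applies to everybody. In Acemoglu, Chernozhukov, Werning and Whinston \cite{ACWW}
each age group has its own. Both problems are non-convex, and their solutions are
computed numerically.

Calvia, Gozzi, Lippi and Zanco \cite{CGLZ} analysed the one-group problem by
dynamic programming. They studied the value function as a viscosity solution and
derived conditions that an optimal policy must satisfy. They left open whether
such a policy exists and how optimal trajectories behave. They also observed that
their approach carries over to the model of \cite{ACWW}, and that understanding
optimal strategies there would need other ideas.

This paper shows that targeting changes the answer to the existence question.
With one group, existence follows from a standard convexity argument
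(Remark~\ref{rem:one}). With several groups it fails, even under homogeneous
mixing, and an arbitrarily small difference in wages or fatality rates between two
groups is enough. The planner wants the two groups to be active at different
times, and no finite speed of alternation is optimal.

Our results are asymptotic. They hold when the infectious period is short compared
with the planning horizon, and we do not compute how short. They also concern only
diseases for which suppression pays. The conditions on contact rates, wages and
the value of life are explicit.

\subsection{Technical issues and related work}

As a function of the vector $u$ of activity levels, the Hamiltonian has the form
\[
(u\cdot I)(u\cdot A)-u\cdot W .
\]
Here $I$ counts the infectious, $A$ measures the damage caused by exposing each
group, and $W$ measures output. The quadratic part is indefinite unless $I$ and
$A$ are parallel, so the usual existence theorems do not apply. This alone does
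not prevent existence: the minimizer could jump at isolated times, as in a
bang-bang solution. To prove non-existence one must show that, along every global
optimum, two distinct minimizers stay exactly tied on a set of times of positive
measure, and that both are used.

The first task is therefore to locate the global optima of a non-convex problem.
We do this with an identity for a weighted geometric mean of the $I_j$. The idea
of bounding a time-dependent growth rate by averaging logarithms appears in
Hutson, Shen and Vickers \cite{HSV}. The second task is to control the adjoint
variables on an infinite horizon. For this we start from their representation as
the gradient of the cost of a fixed policy, as in Aseev and Veliov \cite{AV}. The
last step is local. It rests on a strict sign condition of the kind introduced by
Kelley \cite{Kelley} for singular arcs. We use relaxed controls throughout, in the
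sense of \cite{Warga}.

Several papers are close in subject. Ma, Liu and Olshevsky \cite{MLO} compute, for
a different lockdown technology, the cheapest constant targeted lockdown subject
to an eigenvalue constraint. We derive a static problem of this type from the
dynamic one. For one group, Farboodi, Jarosch and Shimer \cite{FJS} find
numerically that the planner keeps the reproduction number near one, and
Cianfanelli et al.\ \cite{CPACO} find numerically a transition between suppression
and mitigation. Meidan et al.\ \cite{Meidan} show by simulation the benefits of
alternating two cohorts weekly. We know of no earlier proof that the targeted
planning problem can fail to have a solution.

\subsection{Overview of the results}

\begin{itemize}
\item First, we show that to leading order the value function is the cost of the
cheapest constant lockdown with reproduction number at most one. Along optimal
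trajectories prevalence stays small at all times (Theorem~\ref{th:value}).
\item Second, we prove our main result, Theorem~\ref{th:main}. Every optimal
relaxed policy is, on some time interval, a proper mixture of exactly two
lockdowns, so no ordinary policy is optimal. Under homogeneous mixing, with equally
effective lockdowns and distinct wages, it suffices that the cheapest constant
lockdown closes at least two groups partially (Corollary~\ref{cor:generic}). If it
closes exactly two partially then, generically, the mixture is used for almost all
of the discounted time.
\item Third, we deduce that minimizing sequences of policies cannot converge
(Corollary~\ref{cor:num}). We also show that non-existence survives all small
perturbations of the contact matrix (Proposition~\ref{prop:stable}).
\end{itemize}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:value} studies the
value function and Section~\ref{sec:opt} the optimality conditions.
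Section~\ref{sec:non} proves non-existence, and Section~\ref{sec:concl} concludes.

\section{The optimal control problem}\label{sec:model}

There are $n$ groups, and $S,I\in\R^n_+$ are the vectors of susceptible and
infectious people. Products $uv$ of vectors and inequalities between vectors are
componentwise. We write $u\cdot v$ for the scalar product and $|\cdot|$ for the
$\ell^1$ norm.

Infectious people leave their class at a common rate, which we make equal to one
by the choice of the time unit. In group $j$ a fraction $\varphi_j(I)$ of those who
leave die. The planner chooses measurable lockdown intensities
$L_j(t)\in[0,\bar L_j]$, where $0<\bar L_j\le1$. Their effectiveness is
$\theta_j\in(0,1)$. The state equations are
\[
\dot S_j=-\sum_k\sqrt{\beta_j\beta_k}\,(1-\theta_jL_j)S_j\,(1-\theta_kL_k)I_k,
\qquad \dot I_j=-\dot S_j-I_j ,
\]
with $\beta_j>0$. Mixing is thus proportionate, and it is homogeneous when the
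$\beta_j$ are equal. The planner minimizes
\[
J=\int_0^\infty \e^{-\rho t}\sum_j\Big[w_j(S_j+I_j)L_j
+\Big(\frac{w_j}{r}+\chi\Big)I_j\varphi_j(I)\Big]\dd t,\qquad \rho=r+\nu .
\]
Here $w_j>0$ is output per head, $r>0$ the interest rate, $\nu$ the arrival rate of
a vaccine and a cure, and $\chi$ the additional cost of a death. For $n=1$ and
constant mortality this is problem $(P)$ of \cite{CGLZ}. For $n\ge2$ it is a
version of the model of \cite{ACWW} with quadratic matching, in which the recovered
are exempt from the lockdown.

We use the activity levels $u_j=\sqrt{\beta_j}(1-\theta_jL_j)$ as controls. They
range over a box $U=\prod_j[\ul_j,\bar u_j]$ with $0<\ul_j<\bar u_j$. Set
\[
a_j=\frac{w_j}{\theta_j\sqrt{\beta_j}},\qquad
\ell(s,u)=\sum_ja_js_j(\bar u_j-u_j),\qquad
f(I)=\sum_j\rho\Big(\frac{w_j}{r}+\chi\Big)I_j\varphi_j(I).
\]

A \emph{relaxed policy} is a measurable family $(\mu_t)_{t\ge0}$ of probability
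measures on $U$. We write $\av{\cdot}_t$ for the mean under $\mu_t$, and
$M_t=\av{uu^\top}_t$. The state equations and the cost become
\begin{gather}
\dot S=-S\,(MI),\qquad \dot I=S\,(MI)-I,\qquad (S,I)(0)=(s,i),\label{eq:state}\\
\rho J=\int_0^\infty \e^{-\rho t}\big[\rho\,\ell(S+I,\av u)+f(I)\big]\dd t .
\label{eq:cost}
\end{gather}
The policies of the original problem correspond to $\mu_t=\delta_{u(t)}$, and we
call them \emph{ordinary}. The value function $V(s,i)$ is the infimum of $J$ over
ordinary policies.

We fix $U$, $a$, $f$ and let $\rho$ be small. Up to a change of units, this amounts
to multiplying all epidemiological rates by a large factor while leaving the
economic data unchanged. Indeed $\rho$ is the ratio of the infectious period to the
planning horizon. We also fix the susceptible population before the outbreak,
$\bar s$, with $\bar s_j>0$ and $|\bar s|\le1$. The state space is the invariant set
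\[
\T=\{(s,i)\in\R^n_+\times\R^n_+:\ s+i\le\bar s,\ i\neq0\}.
\]

\subsection{The static problem}

The reproduction number under a constant lockdown is $R(s,u)=\sum_js_ju_j^2$. For
$\lambda\ge0$ let
\[
\psi_j(\lambda)=\min_{\ul_j\le z\le\bar u_j}\big\{a_j(\bar u_j-z)+\lambda z^2\big\},
\]
and let $u_j(\lambda)$ be the minimizer. It is the point of $[\ul_j,\bar u_j]$
nearest to $a_j/(2\lambda)$, with $u(0)=\bar u$. So $u(\lambda)$ is Lipschitz and
nonincreasing, while $\psi$ is nonnegative and increasing. Group $j$ is
\emph{partially closed at $\lambda$} if $\ul_j<u_j(\lambda)<\bar u_j$. This means
that $\lambda$ lies strictly between the \emph{thresholds} $a_j/(2\bar u_j)$ and
$a_j/(2\ul_j)$.

When $R(s,\ul)<1$, let $\lambda(s)$ be the largest $\lambda$ with
$R(s,u(\lambda))=1$, and let $\lambda(s)=0$ if there is none. The function
$\lambda(s)$ is nondecreasing. It is a Lagrange multiplier for the problem
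\[
\ell^*(s):=\min\{\ell(s,u):u\in U,\ R(s,u)\le1\}
=s\cdot\psi(\lambda(s))-\lambda(s),
\]
whose solution is $u(\lambda(s))$. Put $\bar\lambda=\lambda(\bar s)$. The following
assumption is in force throughout.

\begin{assumption}\label{as:main}
(i) $f\in C^2(\R^n)$, $f(0)=0$, and $f(I)\ge\kappa\cdot I$ for $0\le I\le\bar s$,
where $\kappa=\nabla f(0)$.

(ii) $R(\bar s,\ul)<1<R(\bar s,\bar u)$.

(iii) $\kappa_j>\psi_j(\bar\lambda)$ for every $j$.
\end{assumption}

Part (i) allows constant fatality rates, as well as smooth ones that rise with
hospital congestion. Part (ii) says that the disease spreads when left alone and
that a full lockdown stops it. Part (iii) says that the flow value of postponing an
infection exceeds the marginal cost that a susceptible person imposes on the static
lockdown. If all $\varphi_j(0)$ are positive, it holds when $\chi$ is large enough.

\subsection{Preliminary results}

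We use three standard facts \cite[Chapters IV and VI]{Warga}. On bounded time
intervals, relaxed policies are sequentially compact for the weak convergence of
$\mathrm dt\otimes\mu_t$. Ordinary policies are dense among them. Trajectories
depend continuously on the policy, in the uniform norm. Since the running cost is
bounded, $J$ is then continuous. Hence an optimal relaxed policy exists, and its
cost is $V$. In particular, an optimal ordinary policy is also an optimal relaxed
policy. By the dynamic programming principle, every tail of an optimal policy is
optimal.

\begin{remark}\label{rem:one}
If $n=1$, the ordinary policy $u(t)=\av{u^2}_t^{1/2}$ has the same trajectory as
$\mu$. By Jensen's inequality it costs no more. So an optimal ordinary policy
exists.
\end{remark}

Let $\T_0$ be the set of states reachable from states of $\T$ with $s\ge\bar s/2$.
The letters $c,C$ denote positive constants that do not depend on $\rho$, on the
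policy, or on the initial state in $\T_0$. Along every trajectory in $\T_0$,
\begin{equation}\label{eq:basic}
\int_0^\infty|I|\dd t\le1,\qquad S_j\ge c,\qquad
-1\le\frac{\mathrm d}{\mathrm dt}\log|I|\le C,\qquad
I_j\ge c|I|\ \text{ for }t\ge1 .
\end{equation}
The first bound follows from $\dot S+\dot I=-I$, and it implies the second. The
third is immediate. For the fourth, note that $z=I_j/|I|$ satisfies
$\dot z\ge c-Cz$. In particular $I(t)\to0$ as $t\to\infty$.

Finally, under an ordinary policy that is Lipschitz and nonincreasing,
\begin{equation}\label{eq:growth}
\frac{\mathrm d}{\mathrm dt}(u\cdot I)\le\big(R(S,u)-1\big)\,u\cdot I ,
\end{equation}
with equality if $u$ is constant.

\section{Properties of the value function}\label{sec:value}

\begin{theorem}\label{th:value}
Let $\rho\le1/2$, $(s,i)\in\T_0$ and $\eps=|i|+\rho\log(1/\rho)$. Every optimal
relaxed policy satisfies $\sup_t|I(t)|\le C\eps$. If $|i|\ge\rho^3$, then
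\[
|\rho V(s,i)-\ell^*(s)|\le C\eps .
\]
\end{theorem}

For one group with $\beta s\ge1$ the limit is
$\ell^*(s)=\frac w\theta\big(s-\sqrt{s/\beta}\big)$. The proof rests on the
following identity.

\begin{lemma}\label{lem:id}
Let $\lambda\ge0$, $v=u(\lambda)$, $\xi=Sv$ and $\omega_j=S_jv_j^2/R(S,v)$. Whenever
all $I_j$ are positive,
\begin{equation}\label{eq:id}
\ell(S,\av u)+\lambda\sum_j\omega_j\frac{\dot I_j}{I_j}
=S\cdot\psi(\lambda)-\lambda+\av{D},
\end{equation}
where $D=D(\lambda,S,I,u)$ is the following sum of nonnegative terms:
\[
D=\sum_jS_j(2\lambda v_j-a_j)(u_j-v_j)
+\frac{\lambda}{R(S,v)}\bigg[\big((u-v)\cdot\xi\big)^2
+\sum_{j<k}u_ju_k\frac{(\xi_jI_k-\xi_kI_j)^2}{I_jI_k}\bigg].
\]
\end{lemma}

\begin{proof}
Write $R=R(S,v)=v\cdot\xi$. By \eqref{eq:state},
\[
\sum_j\omega_j\frac{\dot I_j}{I_j}
=\frac1R\Big\langle(u\cdot I)\sum_j\frac{u_j\xi_j^2}{I_j}\Big\rangle-1 .
\]
By Lagrange's identity,
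\[
(u\cdot I)\sum_j\frac{u_j\xi_j^2}{I_j}
=(u\cdot\xi)^2+\sum_{j<k}u_ju_k\frac{(\xi_jI_k-\xi_kI_j)^2}{I_jI_k}.
\]
Now expand $(u\cdot\xi)^2=(R+(u-v)\cdot\xi)^2$, and use
$\ell(S,v)+\lambda R=S\cdot\psi(\lambda)$. The terms of the first sum in $D$ are
nonnegative by the first-order condition for $v_j$.
\end{proof}

We apply the lemma with a time-dependent multiplier
\[
\Lambda(t)=\min\{\lambda_0\e^{\rho t},\lambda(s)\},
\]
where $\lambda_0$ depends on the initial state as follows.
\begin{itemize}
\item If $|i|\ge\rho^3$, then $\lambda_0=\lambda(s)$, so that $\Lambda$ is constant.
\item If $|i|<\rho^3$ and $R(s,\bar u)\le1$, then $\lambda_0=0$.
\item Otherwise $\lambda_0\in(0,\lambda(s))$ is chosen so that
\begin{equation}\label{eq:l0}
\int_0^\infty\big(R(s,u(\Lambda))-1\big)\dd t=\log(\rho^3/|i|).
\end{equation}
\end{itemize}
The last choice is possible. Indeed the integrand is nonnegative, and the integral
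equals $\rho^{-1}\int_{\lambda_0}^{\lambda(s)}(R(s,u(\lambda))-1)\dd\lambda/\lambda$,
which takes every positive value. From now on $D$ is evaluated at
$\lambda=\Lambda(t)$.

\begin{proposition}\label{prop:defect}
In the setting of Theorem~\ref{th:value}, put
\[
E=\rho\lambda_0\log|i|
+\int_0^\infty\rho\e^{-\rho t}\big[s\cdot\psi(\Lambda)-\Lambda\big]\dd t .
\]
Then $|\rho V-E|\le C\eps$, and every optimal relaxed policy satisfies
\begin{equation}\label{eq:defect}
\int_1^\infty\rho\e^{-\rho t}\av D\dd t+\int_0^\infty\e^{-\rho t}|I|\dd t\le C\eps .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Lower bound.} Take any relaxed policy. For $t\ge1$ let
$\Phi=\sum_j\omega_j\log I_j\le0$, where $\omega$ is computed from $\Lambda(t)$ and
$S(t)$. These two functions are monotone and bounded, so $\omega$ has total
variation at most $C$. Since $\sum_j\omega_j=1$,
\[
\dot\Phi-\sum_j\omega_j\frac{\dot I_j}{I_j}=\sum_j\dot\omega_j\log\frac{I_j}{|I|},
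\]
and by \eqref{eq:basic} the right-hand side has $L^1$ norm at most $C$. The function
$\e^{-\rho t}\Lambda$ is nonincreasing and at most $\lambda_0$, and $|\Phi|$ grows at
most linearly. An integration by parts gives
\[
-\int_1^\infty\e^{-\rho t}\Lambda\dot\Phi\dd t\ge\lambda_0\Phi(1)
\ge\lambda_0\log|i|-C .
\]
Next, $\psi(\Lambda)\le\psi(\bar\lambda)$, and
\[
\int_0^\infty\rho\e^{-\rho t}(s-S)\dd t=\int_0^\infty\e^{-\rho t}(\dot I+I)\dd t
\le(1+\rho)\int_0^\infty\e^{-\rho t}I\dd t .
\]
Insert \eqref{eq:id} in \eqref{eq:cost}, using $\ell(S+I,\cdot)\ge\ell(S,\cdot)$ and
$f(I)\ge\kappa\cdot I$. The interval $[0,1]$ causes an error of at most $C\rho$. We
obtain
\begin{equation}\label{eq:lower}
\rho J\ge E+\int_1^\infty\rho\e^{-\rho t}\av D\dd t
+\big(\kappa-\psi(\bar\lambda)\big)\cdot\int_0^\infty\e^{-\rho t}I\dd t-C\rho .
\end{equation}

\emph{Upper bound.} Suppose $|i|\ge\rho^3$, so that $E=\ell^*(s)+O(\eps)$. Use $\ul$
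until $|I|=\rho^3$, and $u(\lambda(s))$ afterwards. By \eqref{eq:growth}, the first
phase lasts at most $C\log(1/\rho)$ and contributes at most $C|i|$ to $\int|I|$. In
the second phase $|I|\le C\rho^3$. Hence $\rho J\le\ell^*(s)+C\eps$.

Suppose $|i|<\rho^3$, and use the policy $u(\Lambda(t))$. By \eqref{eq:growth} and
the choice of $\lambda_0$, we have $|I|\le C\rho^3$ at all times. Moreover
\[
\e^{-\rho t}\ell(s,u(\Lambda))=\e^{-\rho t}\big[s\cdot\psi(\Lambda)-\Lambda\big]
-\lambda_0\big(R(s,u(\Lambda))-1\big).
\]
With \eqref{eq:l0} when $\lambda_0>0$, this gives
$\rho J\le E+3\rho\lambda_0\log(1/\rho)+C\rho^2$.

In both cases $\rho V\le E+C\eps$. The claims now follow from \eqref{eq:lower} and
Assumption~\ref{as:main}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
The estimate for $V$ is contained in the preceding proof. Along an optimal
trajectory let $F(t)=\int_t^\infty\e^{-\rho(t'-t)}|I|\dd t'\le1$. Applying
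\eqref{eq:defect} to the tail at time $t$ gives
$F(t)\le C(|I(t)|+\rho\log(1/\rho))$. Therefore
\[
\dot F=\rho F-|I|\le C\eps-cF,\qquad F(0)\le C\eps,
\]
and so $F\le C\eps$ at all times. By \eqref{eq:basic}, $|I(t)|\le(1+\rho)F(t)$.
\end{proof}

\section{Optimality conditions}\label{sec:opt}

\subsection{The maximum principle}

\begin{lemma}\label{lem:pmp}
Let $\mu$ be an optimal relaxed policy for a state in $\T_0$, and let $W=a(S+I)$.
There are locally Lipschitz functions $p,A\colon[1,\infty)\to\R^n$ such that, with
$Q=\nabla f(I)/\rho-p$,
\begin{align}
\dot p_j&=\rho p_j-g_j,\qquad\text{where }
g_j=a_j(\bar u_j-\av{u_j})+(MI)_jA_j/S_j,\label{eq:p}\\
\dot A&=(1+\rho)A-S\,(M^\top A+Q).\label{eq:A}
\end{align}
For almost every $t\ge1$, the measure $\mu_t$ is concentrated on the minimizers over
$U$ of
\[
h_t(u)=(u\cdot I)(u\cdot A)-u\cdot W .
\]
Moreover:
\begin{enumerate}
\item[(a)] if $Q\ge0$ on $[t_0,\infty)$, then $A\ge0$ there;
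\item[(b)] as $t\to\infty$, $|I||A|\to0$ and $p\to0$;
\item[(c)] $\mu_t=\delta_{\bar u}$ for large $t$, and $R(S(\infty),\bar u)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep $\mu$ fixed and vary the state at a time $t\ge1$. Bounds of the form
\eqref{eq:basic} hold for all nearby trajectories. The variations
$(\varsigma,\iota)$ of $(\log S,\log I)$ satisfy
\[
\dot\varsigma_j=-\sum_kM_{jk}I_k\iota_k,\qquad
\dot\iota_j=\sum_k\frac{S_jM_{jk}I_k}{I_j}(\iota_k-\iota_j+\varsigma_j).
\]
Hence, for any $\gamma>0$, the quantity
$N=\|\varsigma\|_\infty+\gamma\|\iota\|_\infty$ satisfies
$\dot N\le C(\gamma+|I|/\gamma)N$. Take $\gamma=\rho/(2C)$ and recall that
$\int|I|$ is bounded. The derivative of the flow from $t$ to $t'$, in logarithmic
coordinates, then has norm at most
\begin{equation}\label{eq:flow}
C_\rho\,\e^{\rho(t'-t)/2},
\end{equation}
where $C_\rho$ may depend on $\rho$.

We may therefore differentiate under the integral sign. The current-value cost of
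the tail of $\mu$ at time $t$ is a $C^1$ function of the state. Let $(p,q)(t)$ be its
gradient at $(S,I)(t)$. Then $Sp$ and $Iq$ are bounded, and $(p,q)$ solves the
current-value adjoint equations of the Hamiltonian
\[
\ell(S+I,\av u)+f(I)/\rho+\big(S(q-p)\big)\cdot MI-q\cdot I .
\]
With $A=S(q-p)$ these equations are \eqref{eq:p} and \eqref{eq:A}. Now replace $\mu$
by $\delta_u$ on a short interval ending at a Lebesgue point $t$ of $(\av u,M)$.
Optimality gives $h_t(u)\ge\av{h_t}_t$ for all $u\in U$, which is the minimum
condition.

The functions $\pi_j=I_jA_j/S_j$ are bounded, and
\begin{equation}\label{eq:pi}
\dot\pi_j=\big(\rho+(MI)_j\big)\pi_j+A_j(MI)_j-I_j(M^\top A)_j-I_jQ_j .
\end{equation}
Sum over the indices with $\pi_j>0$, or over those with $\pi_j<0$. Since the entries
of $M$ are positive, the positive and negative parts satisfy
$\frac{\mathrm d}{\mathrm dt}|\pi^\pm|\ge\rho|\pi^\pm|-I\cdot Q^\pm$. Hence
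\[
|\pi^\pm(t)|\le\int_t^\infty\e^{-\rho(t'-t)}\,I\cdot Q^\pm\dd t' .
\]
This proves (a). Since $Q$ is bounded and $I$ is integrable, it also gives
$\pi\to0$, and so $|I||A|\to0$ by \eqref{eq:basic}. For large $t$ all partial
derivatives of $h_t$ are then negative on $U$, so $\mu_t=\delta_{\bar u}$. Thus
$g\to0$, and the bounded solution $p$ of \eqref{eq:p} tends to zero. Finally, if
$R(S(\infty),\bar u)>1$, then $\bar u\cdot I$ would grow exponentially by
\eqref{eq:growth}.
\end{proof}

Put $m=\sum_j\pi_j$.

\begin{lemma}\label{lem:m}
Suppose that $Q\ge0$ on $[t_0,\infty)$, where $t_0\ge1$. Then on this interval
\[
0\le p_j,\,Q_j\le C/\rho,\qquad \dot m\ge\rho m-C|I|/\rho,\qquad
0\le m,\,g_j\le C(1+|I|/\rho).
\]
Moreover $c|I||A|\le m\le C|I||A|$, and $\mu_t=\delta_{\bar u}$ when $m(t)<c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pmp} we have $A\ge0$. Hence $g\ge0$ and $p\ge0$, which gives the
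first bounds. Summing \eqref{eq:pi} gives the bound on $\dot m$. The comparison of
$m$ with $|I||A|$ follows from \eqref{eq:basic}. It implies
$cm-C\le\partial_jh_t\le Cm-c$ on $U$. So $\mu_t=\delta_{\bar u}$ when $m$ is small,
and $\mu_t=\delta_{\ul}$ when $m$ exceeds a constant $m_1>0$.

Suppose $m(t)>m_1$. Since $m\to0$, there is a first $t'>t$ with $m(t')=m_1$. On
$[t,t']$ the lockdown is full, so $\int_t^{t'}|I|\le C|I(t)|$ by \eqref{eq:growth}.
Therefore $m(t)\le m_1+C|I(t)|/\rho$. Lastly, $g_j\le C(1+m)$.
\end{proof}

\subsection{Asymptotics of the adjoint variables}\label{sec:asym}

We now consider a sequence of problems with $\rho\to0$ and initial states
$(s,i)\in\T$ such that $s\to\bar s$, and hence $i\to0$. For each problem we fix an
optimal relaxed policy. We omit the index of the sequence, and assertions are meant
for large values of it. By Theorem~\ref{th:value}, $\sup_t|I|\to0$.

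Let $t_0\ge1$ be times such that $Q\ge0$ on $[t_0,\infty)$. Move the origin of time
to $t_0$, and let $\Lambda$ be the multiplier associated with the state at that time.
Now $D$ is bounded on $[0,1]$ as well, so \eqref{eq:defect} gives numbers
$\eta\ge\rho$ with
\begin{equation}\label{eq:eta}
\int_0^\infty\rho\e^{-\rho t}\big(\av D+|I|/\rho\big)\dd t\le\eta\to0 .
\end{equation}
Put $T=\eta^{-1/3}$ and define the set of \emph{good times}
\[
\G=\Big\{\tau\ge T:\ \int_{\tau-T}^{\tau+T}\big(\av D+|I|/\rho\big)\dd t
\le\eta^{1/3}\Big\}.
\]
By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:G}
\int_{[0,\infty)\setminus\G}\rho\e^{-\rho t}\dd t\le C\eta^{1/3}\to0 .
\end{equation}

\begin{lemma}\label{lem:blow}
Let $\tau\in\G$ be times with $S(\tau)\to\sigma$ and $\Lambda(\tau)\to\lambda$. Put
$v=u(\lambda)$, $\xi=\sigma v$, $R=R(\sigma,v)$ and
\[
d=|I(\tau)|/|\xi|,\qquad x(t)=I(\tau+t)/d,\qquad y(t)=d\,A(\tau+t).
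\]
Then $d/\rho\to0$. Along a subsequence there is $\lambda'\in[0,\bar\lambda]$, with
$u(\lambda')=v$, such that
\[
x\to\e^{(R-1)t}\xi,\qquad y\to\frac{\lambda'}{R}\e^{-(R-1)t}\xi
\]
locally uniformly on $\R$. Moreover $\av u_{\tau+t}\to v$ and
$g(\tau+t)\to\psi(\lambda')$ weakly on bounded intervals.
\end{lemma}

\begin{proof}
The function $\log|I|$ is uniformly Lipschitz. So the definition of $\G$ gives
$|I(\tau+t)|/\rho\to0$ locally uniformly. Also $S(\tau+t)\to\sigma$ and
$\Lambda(\tau+t)\to\lambda$. By Lemma~\ref{lem:m}, $dQ\to0$, and $x,y$ are locally
bounded and equi-Lipschitz.

Pass to a subsequential limit, still denoted by $(x,y,\mu)$. On all of $\R$ it
satisfies
\[
\dot x=\sigma\,(Mx)-x,\qquad \dot y=y-\sigma\,(My),\qquad
x_j\ge c|x|>0,\qquad |x||y|\le C .
\]
For almost every $t$ we have $\av{D(\lambda,\sigma,x,u)}=0$, and $\mu_t$ is
concentrated on the minimizers of
$h^0(u)=(u\cdot x)(u\cdot y)-u\cdot(a\sigma)$.

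If $\lambda=0$, the vanishing of $D$ gives $\mu_t=\delta_v$. If $\lambda>0$, it shows
that $x(t)$ is parallel to $\xi$ and that $u\cdot\xi=R$ on the support of $\mu_t$.
The equation for $x$ then makes $\av u$ parallel to $v$, hence equal to $v$. In both
cases $\av u=v$ and $M\xi=Rv$.

It follows that $z_j=\e^{-(R-1)t}x_j/\xi_j$ solves
\[
\dot z_j=\sum_k\frac{M_{jk}\xi_k}{v_j}(z_k-z_j),
\]
with coefficients bounded below by a positive constant. Thus $\min z$ is
nondecreasing, and $\max z-\min z$ decays at an exponential rate. Since
$\max z\le C\min z$, the vector $z$ stays bounded as $t\to-\infty$. Therefore all its
components are equal and constant, and $x=\e^{(R-1)t}\xi$. The functions
$\e^{(R-1)t}y_j/\xi_j$ are now bounded, and they solve the same system with time
reversed. So they equal a common constant, which we write as $\lambda'/R\ge0$.

Hence $h^0(u)=\frac{\lambda'}R(u\cdot\xi)^2-u\cdot(a\sigma)$. This function is
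convex, so the mean $v$ is one of its minimizers. Its gradient at $v$ is
$\sigma(2\lambda'v-a)$, which shows that $v=u(\lambda')$. Recall that
$\lambda\le\bar\lambda$. If $\lambda'>\bar\lambda$, monotonicity would give
$u(\lambda')=u(\bar\lambda)$, contrary to the maximality of $\bar\lambda$. Finally,
the weak limit of $g_j$ is $a_j(\bar u_j-v_j)+\lambda'v_j^2=\psi_j(\lambda')$.
\end{proof}

\begin{lemma}\label{lem:p}
With the same origin of time, let $\tau\ge0$ be times with $\rho\tau$ bounded. Then
$\limsup\rho p_j(\tau)\le\psi_j(\bar\lambda)$. Suppose in addition that $\Lambda$ is
constant in time and tends to a value $\hat\lambda$ at which some group is partially
closed. Then $\rho p(\tau)\to\psi(\hat\lambda)$.
\end{lemma}

\begin{proof}
We have $\rho p_j(\tau)=\e^{\rho\tau}\int_\tau^\infty\rho\e^{-\rho t}g_j\dd t$ and
$0\le g_j\le C(1+|I|/\rho)$. Replace $g_j(t)$ by its mean $\tilde g_j(t)$ over
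$[t,t+1]$, which obeys a bound of the same form. Since $\sup|I|\to0$, this changes
the integral by $o(1)$. By \eqref{eq:eta} and \eqref{eq:G}, the times outside $\G$
contribute $o(1)$.

Lemma~\ref{lem:blow}, applied to arbitrary sequences of good times, gives
$\limsup\sup_{\G}\tilde g_j\le\psi_j(\bar\lambda)$. Under the additional hypothesis,
$u(\lambda')=u(\hat\lambda)$ forces $\lambda'=\hat\lambda$. Then
$\tilde g_j\to\psi_j(\hat\lambda)$ uniformly on $\G$.
\end{proof}

We can now remove the hypothesis on the sign of $Q$.

\begin{proposition}\label{prop:Q}
In the original time variable, all components of $Q$ are positive on $[1,\infty)$.
\end{proposition}

\begin{proof}
For each problem, $Q(t)\to\kappa/\rho$ as $t\to\infty$, by Lemma~\ref{lem:pmp}(b).
Suppose the claim fails along a subsequence. Let $t_0\ge1$ be the last time at which
a component of $Q$ vanishes; we may assume that it is always $Q_j$. Then $Q\ge0$ on
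$[t_0,\infty)$. Lemma~\ref{lem:p} with $\tau=0$ gives
\[
0=\liminf\rho Q_j(t_0)\ge\kappa_j-\psi_j(\bar\lambda),
\]
which contradicts Assumption~\ref{as:main}(iii).
\end{proof}

\section{Non-existence of optimal policies}\label{sec:non}

\begin{assumption}\label{as:two}
There is $\hat\lambda\in(0,\bar\lambda]$, different from all thresholds, at which
exactly two groups are partially closed. Labelling them $1$ and $2$,
\begin{equation}\label{eq:nondeg}
\frac{\kappa_1-\psi_1(\hat\lambda)}{a_1}\neq\frac{\kappa_2-\psi_2(\hat\lambda)}{a_2}.
\end{equation}
\end{assumption}

The two sides of \eqref{eq:nondeg} equal $\kappa_j/a_j-\bar u_j+a_j/(4\hat\lambda)$.
So \eqref{eq:nondeg} excludes at most one value of $\hat\lambda$, unless the pair
$(a_j,\kappa_j-a_j\bar u_j)$ is the same for both groups.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:main} and~\ref{as:two} there are $\eps_0,c_0>0$ with the
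following properties. Let $\rho\le\eps_0$, and let $(s,i)\in\T$ satisfy
$|\bar s-s|\le\eps_0$.
\begin{enumerate}
\item[(i)] Every optimal relaxed policy satisfies
\begin{equation}\label{eq:shifts}
\mu_t=\alpha_t\delta_{u^+(t)}+(1-\alpha_t)\delta_{u^-(t)},\qquad
c_0\le\alpha_t\le1-c_0,\qquad |u^+(t)-u^-(t)|\ge c_0,
\end{equation}
almost everywhere on some interval of length $2$. Consequently, no ordinary policy
is optimal.
\item[(ii)] Suppose that Assumption~\ref{as:two} holds with
$\hat\lambda=\bar\lambda$, and that $|i|\ge\rho^2$. Then, as $\rho\to0$ and
$s\to\bar s$, the set of times at which \eqref{eq:shifts} holds has probability
tending to one under $\rho\e^{-\rho t}\dd t$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
Suppose that at least two groups are partially closed at some
$\lambda\le\bar\lambda$. Suppose that the numbers $a_j/\bar u_j$ are distinct, and
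that the pairs $(a_j,\kappa_j-a_j\bar u_j)$ are distinct. Then
Theorem~\ref{th:main}(i) applies. If $\beta_j$ and $\theta_j$ do not depend on $j$,
both distinctness conditions hold as soon as the wages are distinct.
\end{corollary}

\begin{proof}
As $\lambda$ increases from $0$, the number of partially closed groups starts at zero
and rises by at most one at a time. It therefore equals two on an open subinterval of
$(0,\bar\lambda)$. All but finitely many points of this subinterval satisfy
Assumption~\ref{as:two}.
\end{proof}

\begin{corollary}\label{cor:num}
In the setting of Theorem~\ref{th:main}, consider ordinary policies whose costs tend
to $V(s,i)$. No subsequence of them converges almost everywhere, and their total
variations tend to infinity.
\end{corollary}

\begin{proof}
An almost everywhere limit would be an optimal ordinary policy. By Helly's theorem, a
subsequence with bounded total variation would provide such a limit.
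\end{proof}

\subsection{Reaching a stage with two partially closed groups}

To prove Theorem~\ref{th:main}(i), it suffices to show that every sequence of
problems as in Section~\ref{sec:asym} has a subsequence along which
\eqref{eq:shifts} holds on an interval of length $2$, for some fixed $c_0>0$. Apart
from the bound $\hat\lambda\le\bar\lambda$, Assumption~\ref{as:two} is an open
condition on $\hat\lambda$. So for part (i) we may take $\hat\lambda<\bar\lambda$. For
part (ii) we take $\hat\lambda=\bar\lambda$. In both cases put $v=u(\hat\lambda)$.

\begin{lemma}\label{lem:reach}
There are times $t_0\ge1$ with $|I(t_0)|\ge\rho^3$ and $R(S(t_0),v)\to1$. In case
{\rm(ii)} one can take $t_0=1$.
\end{lemma}

\begin{proof}
In case (ii), $S(1)\to\bar s$ and $|I(1)|\ge\rho^2/\e$, which proves the claim.

In case (i) we have $R(\bar s,v)>1$, so $R(S(1),v)>1$. By Lemma~\ref{lem:pmp}(c),
$R(S(\infty),v)<1$. Hence $R(S(t_1),v)=1$ for some $t_1>1$. Since $v\neq\bar u$, we
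have $R(S(t_1),\bar u)\ge1+2c_1$ for a constant $c_1>0$.

Let $t_0\le\infty$ be the first time $t\ge t_1$ with $|I(t)|\ge\rho^3$. By
Proposition~\ref{prop:Q} and Lemma~\ref{lem:m}, on $[t_1,t_0)$ we have $m\le C$ and
$\dot m\ge\rho m-C\rho^2$. Therefore
\[
m(t)\le C\e^{-\rho(t_0-t)}+C\rho .
\]
So there is a constant $C_1$ such that $\mu_t=\delta_{\bar u}$ on
$[t_1,t_0-C_1/\rho)$.

On this interval, as long as $R(S,\bar u)\ge1+c_1$, the quantity $\bar u\cdot I$ grows
at rate at least $c_1$, while $|I|<\rho^3$. Thus $\int|I|\le C\rho^3$, the vector $S$
moves by $O(\rho^3)$, and the inequality $R(S,\bar u)\ge1+c_1$ persists on the whole
interval. Exponential growth cannot last forever, so $t_0<\infty$. The remaining time
before $t_0$ is at most $C_1/\rho$. Hence $|S(t_0)-S(t_1)|\le C\rho^2$.
\end{proof}

Take $t_0$ as the origin of time, and assume that $S(t_0)\to\sigma$. The function
$R(\sigma,u(\cdot))$ is strictly decreasing near $\hat\lambda$, where it equals one.
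So the constant multiplier $\Lambda=\lambda(S(t_0))$ tends to $\hat\lambda$.

Let $\tau\in\G$ be any good times with $\rho\tau$ bounded; they exist by
\eqref{eq:G}. By \eqref{eq:eta}, $\int_0^\tau|I|\to0$, so $S(\tau)\to\sigma$. Move the
origin once more, to $\tau$, and put $\xi=\sigma v$, so that $v\cdot\xi=1$.
Lemmas~\ref{lem:m}--\ref{lem:p} show that, along a subsequence, $d/\rho\to0$ and
\begin{equation}\label{eq:limits}
S\to\sigma,\qquad x\to\xi,\qquad y\to\hat\lambda\xi,\qquad
\rho Q\to\kappa-\psi(\hat\lambda)
\end{equation}
uniformly on $[-2,2]$. They also show that $\av u\to v$ weakly on this interval.

\subsection{Proof of Theorem~\ref{th:main}}

Write $X_u=u\cdot x$ and $Y_u=u\cdot y$, so that $h_t(u)=X_uY_u-u\cdot W$. All error
terms below are uniform on $[-2,2]$.

\smallskip
\emph{Step 1: the minimizers of $h_t$.} By \eqref{eq:limits}, $h_t$ converges in
$C^2(U)$ to
\[
h^0(u)=h^0(v)+\hat\lambda\big((u-v)\cdot\xi\big)^2
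+\sum_{j\ge3}\sigma_j(2\hat\lambda v_j-a_j)(u_j-v_j).
\]
The coefficients in the sum are nonzero, because $\hat\lambda$ is not a threshold.
Consider the rectangle $P=\{u\in U:u_j=v_j\text{ for }j\ge3\}$. The minimizers of
$h^0$ form the segment $\Gamma=\{u\in P:u\cdot\xi=1\}$, and $\partial_jh^0\neq0$ on
$\Gamma$ for $j\ge3$. So every minimizer of $h_t$ lies in $P$, at distance $o(1)$ from
$\Gamma$.

The relative boundary of $P$ is the union of
\[
E^+=\{u\in P:u_1=\bar u_1\text{ or }u_2=\ul_2\},\qquad
E^-=\{u\in P:u_1=\ul_1\text{ or }u_2=\bar u_2\}.
\]
The segment $\Gamma$ meets $E^\pm$ exactly in its endpoint $v^\pm$. Since $v$ is in
the relative interior of $P$, we have $v^+\neq v^-$ and
$v=\alpha v^++(1-\alpha)v^-$ with $0<\alpha<1$.

Let $T^\pm$ be the closed set of times in $[-2,2]$ at which $h_t$ has a minimizer in
$E^\pm$. On each segment of $P$ where $X_u$ is constant, $h_t$ is affine. Such a
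segment has one end in $E^+$ and the other in $E^-$. So if $h_t$ has a minimizer in
the relative interior of $P$, then $t\in T^+\cap T^-$. In particular
$T^+\cup T^-=[-2,2]$.

Let $u,u'\in E^+$ minimize $h_t$ and $h_{t'}$ respectively. The set $E^+$ is totally
ordered, so the components of $u-u'$ have the same sign. The two first-order
conditions then give
\begin{align*}
c|u-u'|^2&\le2X_{u-u'}Y_{u-u'}=\big(\nabla h_t(u)-\nabla h_t(u')\big)\cdot(u-u')\\
&\le\big(\nabla h_{t'}(u')-\nabla h_t(u')\big)\cdot(u-u')\le C|t-t'|\,|u-u'| .
\end{align*}
The same holds on $E^-$. Thus for $t\in T^\pm$ the minimizer $u^\pm(t)\in E^\pm$ is
unique. It is $C$-Lipschitz on $T^\pm$, and $u^\pm(t)=v^\pm+o(1)$. For almost every
$t\notin T^-$ we have $\mu_t=\delta_{u^+(t)}$, and symmetrically.

\smallskip
\emph{Step 2: two derivatives in time.} By \eqref{eq:state} and \eqref{eq:A},
\[
\dot x=S\,(Mx)-x,\qquad \dot y=y-S\,(My)+\zeta,\qquad \zeta=\rho y-d\,SQ,\qquad
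\dot W=-d\,ax .
\]
Let $e_t(u)=X_u\,(u\cdot\zeta)-u\cdot\dot W$, and define the antisymmetric function
\[
\Theta_t(u,u')=\Big(\sum_jS_ju_ju'_j\Big)\big(X_{u'}Y_u-X_uY_{u'}\big)+e_t(u)-e_t(u').
\]
Direct differentiation gives
\begin{equation}\label{eq:dh}
\partial_th_t(u)=\int_U\Theta_t(u,u')\,\mu_t(\mathrm du')+\av{e_t}_t .
\end{equation}
We will also use the following fact. For almost every $t$, the derivative of
$\min_Uh_t$ equals $\partial_th_t(u)$ for every minimizer $u$ of $h_t$. Indeed
$h_{t'}(u)-\min_Uh_{t'}$ is nonnegative and vanishes at $t'=t$.

We have $\dot S=O(d)$, $\ddot W=O(d)$, $dQ\to0$ and
$\dot Q=\nabla^2f(I)\dot I/\rho-\dot p=O(1)$. Hence $e_t$, $\nabla e_t$ and
$\partial_te_t$ are $o(1)$. The limits of $x$ and $y$ are parallel, so $\Theta_t\to0$
in $C^1(U\times U)$. For $u$ at distance $o(1)$ from $\Gamma$ we have $X_u=1+o(1)$ and
$Y_u=\hat\lambda+o(1)$. This applies on the support of $\mu_t$, and so
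\[
\dot x=\sigma(\av u-v)+o(1),\qquad \dot y=-\hat\lambda\,\sigma(\av u-v)+o(1).
\]
Put $b(u,u')=\sum_j\sigma_ju_ju'_j$. It follows that, for any $C$-Lipschitz curves
$u^\pm(t)=v^\pm+o(1)$ in $U$,
\begin{equation}\label{eq:dTheta}
\frac{\mathrm d}{\mathrm dt}\Theta_t\big(u^-(t),u^+(t)\big)=K(\av u_t)+o(1),
\qquad K(u):=2\hat\lambda\,b(v^-,v^+)\,b(v^+-v^-,u-v).
\end{equation}
The form $b$ is positive definite, and $b(v^-,v^+)>0$ because both vectors have
positive components. Therefore the affine function $K$ satisfies
\[
K(v^-)<0=K(v)<K(v^+).
\]

\smallskip
\emph{Step 3: the two minimizers are tied on $[-1,1]$.} We claim that $T^-$ is an
interval. Otherwise there are $t_1<t_2$ in $T^-$ with no point of $T^-$ between them.
Then $[t_1,t_2]\subset T^+$, and $\mu_t=\delta_{u^+(t)}$ almost everywhere there.

Fix $u\in U$. By \eqref{eq:dh}, the nonnegative function $h_t(u)-\min_Uh_t$ has the
continuous derivative $\Theta_t(u,u^+(t))$ on $[t_1,t_2]$. It vanishes at $t_1$ if
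$u=u^-(t_1)$, and at $t_2$ if $u=u^-(t_2)$. Hence
\[
\Theta_{t_1}\big(u^-(t_1),u^+(t_1)\big)\ge0\ge\Theta_{t_2}\big(u^-(t_2),u^+(t_2)\big).
\]
Extend $u^-$ to $[t_1,t_2]$ by linear interpolation. By Step 1 the extension is
$C$-Lipschitz. By \eqref{eq:dTheta}, the derivative of $\Theta_t(u^-,u^+)$ is
$K(v^+)+o(1)>0$, which is a contradiction.

Exchanging the signs, and using $K(v^-)<0$, shows that $T^+$ is an interval too. Since
$\av u\to v$ weakly and $v\neq v^\pm$, each of $T^+$ and $T^-$ meets both $[-2,-1]$ and
$[1,2]$. So both contain $[-1,1]$.

\smallskip
\emph{Step 4: there are no other minimizers.} Let $Z$ be the set of $t\in[-1,1]$ at
which $h_t$ has a minimizer $u$ in the relative interior of $P$. We show that $Z$ is
null.

The Hessian of $h_t$ in $(u_1,u_2)$ has determinant $-(x_1y_2-x_2y_1)^2$, which must
vanish for $t\in Z$. The first-order condition gives $W_j=Y_ux_j+X_uy_j$ for $j=1,2$.
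Therefore
\begin{equation}\label{eq:par}
x_1/x_2=y_1/y_2=W_1/W_2\qquad\text{on }Z .
\end{equation}
Fix $t\in Z$, and write $y_j=\vartheta x_j$ for $j=1,2$, where
$\vartheta=\hat\lambda+o(1)$. On $P$, both $Y_u$ and $u\cdot W$ are affine functions of
$X_u$, and $h_t$ is a strictly convex function of $X_u$. So $X_u$ and $Y_u$ take
constant values $X=1+o(1)$ and $Y=\hat\lambda+o(1)$ on the set of minimizers.

Put $\Delta=S_1\av{u_1}/x_1-S_2\av{u_2}/x_2$. Almost everywhere on $Z$,
\[
\frac{\mathrm d}{\mathrm dt}\log\frac{x_1}{x_2}=X\Delta,\qquad
\frac{\mathrm d}{\mathrm dt}\log\frac{y_1}{y_2}
=-\frac Y\vartheta\,\Delta-d\Big(\frac{S_1Q_1}{y_1}-\frac{S_2Q_2}{y_2}\Big).
\]
By \eqref{eq:par}, almost everywhere on $Z$ both derivatives equal that of
$\log(W_1/W_2)$, which is $O(d)$. At such times $\Delta=O(d)$, and hence
\[
\frac{S_1Q_1}{y_1}-\frac{S_2Q_2}{y_2}=O(1).
\]
Suppose that $Z$ has positive measure along a subsequence. Multiply the last relation
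by $\rho$ and use \eqref{eq:limits}. Since $y_j/S_j\to\hat\lambda v_j=a_j/2$ for
$j=1,2$, the limit contradicts \eqref{eq:nondeg}.

\smallskip
\emph{Step 5: both minimizers are used.} By Steps 3 and 4, for almost every
$t\in[-1,1]$ we have $\mu_t=\alpha_t\delta_{u^+(t)}+(1-\alpha_t)\delta_{u^-(t)}$ with
some $\alpha_t\in[0,1]$. Both points minimize $h_t$. By \eqref{eq:dh} and antisymmetry,
almost everywhere
\[
0=\partial_th_t(u^-)-\partial_th_t(u^+)
=\alpha_t\Theta_t(u^-,u^+)-(1-\alpha_t)\Theta_t(u^+,u^-)=\Theta_t(u^-,u^+).
\]
So the Lipschitz function $\Theta_t(u^-(t),u^+(t))$ vanishes on $[-1,1]$. Now
\eqref{eq:dTheta} gives
\[
\alpha_tK(v^+)+(1-\alpha_t)K(v^-)=o(1),
\]
that is, $\alpha_t=\alpha+o(1)$. This proves \eqref{eq:shifts}, and with it part (i).

In case (ii) we have $t_0=1$ and $\sigma=\bar s$, so $v^\pm$ and $\alpha$ do not depend
on the subsequence. The argument applies to all good times with $\rho\tau$ bounded.
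Hence, for each fixed $N$, \eqref{eq:shifts} eventually holds almost everywhere on
$[\tau-1,\tau+1]$ for all $\tau\in\G\cap[0,N/\rho]$. Part (ii) follows from
\eqref{eq:G} on letting $N\to\infty$. \qed

\begin{remark}
The proof identifies the two shifts. In the limit they are the two extreme ways of
dividing a fixed total activity $\sum_j\sigma_jv_ju_j$ between groups $1$ and $2$.

For example, take three age groups with $\bar s=(0.53,0.26,0.21)$, $\beta_j=2.4$,
$\theta_j=0.75$, $\bar L=(0.7,0.7,1)$ and $w=(1,1,0.26)$. The cheapest constant
lockdown is $L\approx(0.38,0.38,1)$. Both parts of the theorem apply if
$\kappa_1,\kappa_2>0.86$, $\kappa_3>0.32$ and $\kappa_1\neq\kappa_2$. In the limit of
part (ii), the planner uses $L\approx(0.22,0.7,1)$ for $54\%$ of the time and
$L\approx(0.57,0,1)$ for the rest. The oscillation is thus large. Its welfare gain
over a full lockdown followed by the constant one is small, by the proof of
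Proposition~\ref{prop:defect}.
\end{remark}

\subsection{Other contact matrices}

Proportionate mixing corresponds to a contact matrix of rank one. To leave this case,
replace $\sqrt{\beta_j\beta_k}$ by $B_{jk}\sqrt{\beta_j\beta_k}$, where $B$ has positive
entries. Let $\mathbf 1$ be the matrix whose entries are all equal to one.

\begin{proposition}\label{prop:stable}
In Theorem~\ref{th:main}, $\eps_0$ can be chosen so that the following also holds. For
each $(\rho,s,i)$ as in the theorem, there is a neighbourhood of $\mathbf 1$ such that,
for every $B$ in it, no ordinary policy is optimal.
\end{proposition}

\begin{proof}
Put $M_u=\diag(u)B\diag(u)$. The derivation of \eqref{eq:p}, \eqref{eq:A} and the
minimum condition is unchanged, with $M=\av{M_u}$ and $h_t(u)=A\cdot M_uI-u\cdot W$.

Suppose the claim is false. Then there is a sequence of problems as in
Section~\ref{sec:asym}, each of which admits optimal ordinary policies $u^B$ for some
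matrices $B\to\mathbf 1$. Fix one of these problems. A subsequence of the $u^B$
converges to a relaxed policy $\mu$, which is optimal for $B=\mathbf 1$ by continuity
of the cost. The states converge locally uniformly. So do the adjoint variables, by
dominated convergence, since \eqref{eq:flow} is uniform for $B$ near $\mathbf 1$.

Apply the proof of Theorem~\ref{th:main} to the policies $\mu$. If $x_1y_2=x_2y_1$ at
some $t\in[-1,1]$, then $h_t$ is convex on $P$. The midpoint of $u^+(t)$ and $u^-(t)$
is then a minimizer, so $t\in Z$. Since $Z$ is null, there is a compact interval
$H\subset[-1,1]$ of positive length on which $x_1y_2\neq x_2y_1$. By Step 5,
$\av u=v+o(1)$ almost everywhere on $H$.

For each problem we can therefore choose $B$ so close to $\mathbf 1$ that the following
hold for $u^B$, with the same origin of time and the same $d$:
\begin{itemize}
\item $B\to\mathbf 1$ along the sequence, and \eqref{eq:limits} holds;
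\item the Hessian of $h_t$ in $(u_1,u_2)$ has negative determinant for $t\in H$;
\item the means of $u^B$ over the first and last thirds of $H$ tend to $v$.
\end{itemize}
By the first two properties, for $t\in H$ all minimizers lie in $E^+\cup E^-$, near
$\Gamma$. The Lipschitz estimate of Step 1 persists, because the Hessian has the same
limit. Formula \eqref{eq:dh} holds with $e_t(u)=\zeta\cdot M_ux-u\cdot\dot W$ and
\[
\Theta_t(u,u')=y\cdot\big(M_u\diag(S)M_{u'}-M_{u'}\diag(S)M_u\big)x+e_t(u)-e_t(u').
\]
This function is antisymmetric, and \eqref{eq:dTheta} still holds because
$B\to\mathbf 1$. By Step 3 and the third property, both $T^+$ and $T^-$ contain the
middle third of $H$. Step 5 then shows that the policy is a proper mixture there. This
is impossible, since $u^B$ is ordinary.
\end{proof}

\section{Conclusion}\label{sec:concl}

When a fast disease is worth suppressing, the value of the targeted lockdown problem is
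given to leading order by a static convex problem. The dynamic problem nevertheless has
no solution for generic costs, once two groups are partially closed. Optimality
conditions of the kind given in \cite{CGLZ} therefore have to be stated for relaxed
policies when there are several groups. In this regime a computed lockdown schedule may
have nearly optimal cost, but it cannot converge to an optimal schedule as the mesh is
refined.

Three questions remain:
\begin{itemize}
\item to obtain an explicit value of $\eps_0$;
\item to decide existence when Assumption~\ref{as:main}(iii) fails, so that the planner
may let some groups become infected quickly;
\item to find the best period of alternation when each change of shift has a small cost.
\end{itemize}

\end{document}
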